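# Polynomial-Time Policy Learning from Smooth Linear-Index Moment Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy learning is usually made tractable by minimizing a convex surrogate loss. Bennett and Kallus (2020) observed that correct specification of the surrogate is a conditional moment restriction. We show that the restriction alone can supply the tractability. We consider a bounded moment function of a bounded linear index of fixed dimension, with conditional laws ranging freely over a convex class. If the expected moments are uniformly smooth and can be perturbed in every direction, then the model is learnable in polynomial time, under every covariate distribution, exactly when its version without covariates is learnable from polynomially many samples. The model need not be monotone or arise from a loss. More precisely, identification of order $\gamma$ and $\gamma$ equicontinuous derivatives suffice, while any lower Hölder smoothness can fail for statistical query algorithms. For $\gamma=1$, an interior index, and $d$ bounded, well-conditioned covariates, we attain squared error $O(d/n)$ after a polynomial burn-in. Under a margin condition this gives regret of order $1/n$. The degrees of the polynomials depend on the model.

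## 1 Introduction

Learning a treatment policy from data poses both a statistical and a computational problem. The effects of actions must be inferred in the presence of nuisances, such as baseline risk or compliance, that vary across individuals. And even with good estimates of policy value, maximizing over linear rules is a hard combinatorial task.

A common remedy is to reduce the task to weighted classification with a convex surrogate loss (Zhao et al., 2012; Jiang et al., 2019). Bennett and Kallus (2020) showed that correct specification of this loss is equivalent to a conditional moment restriction. They used the restriction to propose a more efficient estimator, which is defined by a nonconvex game and has no running-time guarantee.

This leaves open whether the convex loss is needed at all. Many causal models, such as those for noncompliance with several actions, give a conditional moment restriction that comes from no smooth loss. The generalized method of moments (GMM) still applies, but minimizing its criterion can be NP-hard (Zhu, 2018). Nor can one first estimate the conditional moments and then solve them, since they may be arbitrary functions of many covariates.

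We show that, for smooth restrictions on a bounded linear index of fixed dimension, neither difficulty prevents polynomial-time learning. It suffices that the moments stably identify the index when there are no covariates (Theorem 1). Under a mild richness condition, this is also necessary for polynomial sample complexity (Theorem 2). These models therefore have no superpolynomial gap between statistical and computational complexity.

In the regular case we refine the learner to the parametric rate and bound its regret (Theorem 3 and Corollary 1). We then examine the hypotheses. The smoothness requirement is sharp for statistical query algorithms (Theorem 4). And for regular summaries of a finitely valued observation, conditional moment models are the only linear models that can be learned uniformly at all (Theorem 5).

### 1.1 Setting and Assumptions

We observe iid copies of $(X,Z)$. Here $X\in\mathbb R^d$ is a context, and $Z$ collects the treatment, the outcome, and any instruments or scores. A *model* consists of:

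- a compact box $U\subset\mathbb R^k$ with nonempty interior;
- a moment function $\rho(v,z)\in\mathbb R^p$, defined for $v\in U$, with Euclidean norm $|\rho|\le1$;
- a convex set $\mathcal Q$ of laws for $Z$.

A distribution belongs to the model if the law of $Z$ given $X$ lies in $\mathcal Q$ and, for some $\Theta^*\in\mathbb R^{k\times d}$,
$$
u^*(X):=\Theta^*X\in U,\qquad \mathbb E[\rho(u^*(X),Z)\mid X]=0\quad\text{almost surely.}\tag{1}
$$
The law of $X$ is arbitrary, and the conditional law of $Z$ may otherwise vary with $X$ in any measurable way.

For $q\in\mathcal Q$, define the moment curve $m_q(v)=\mathbb E_q\rho(v,Z)$. Our assumptions involve an integer $\gamma\ge1$ and make no reference to covariates.

**Assumption 1 (Smoothness of Order $\gamma$).** The partial derivatives of $m_q$ of order at most $\gamma$ are bounded and equicontinuous on $U$, uniformly over $q\in\mathcal Q$.

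**Assumption 2 (Identification of Order $\gamma$).** There is $\kappa>0$ such that
$$
|m_q(u)|+|m_q(v)|\ge\kappa|u-v|^\gamma\qquad\text{for all }q\in\mathcal Q,\ u,v\in U .
$$

Assumption 1 concerns expectations, so $\rho$ itself may be discontinuous. Assumption 2 says that approximate solutions of the moment equation are close together. Taking $\gamma>1$ permits singular Jacobians.

Let $\mathcal M$ be the closure of $\{m_q\}$ in $C^\gamma(U)$. To allow for estimated scores, we call a distribution *$\zeta$-close* to the model if $u^*(X)=\Theta^*X\in U$ and there are curves $m^\circ_x\in\mathcal M$, measurable in $x$, with
$$
m^\circ_X(u^*(X))=0,\qquad \sup_{v\in U}\big|\mathbb E[\rho(v,Z)\mid X]-m^\circ_X(v)\big|\le b(X),\qquad \mathbb E\,b(X)^2\le\zeta^2 .
$$
Distributions in the model are $0$-close.

### 1.2 Tractability

Write $[v]$ for the projection of $v$ onto $U$, and let
$$
\operatorname{err}(\Theta)=\mathbb E\big|[\Theta X]-\Theta^*X\big|^2 .
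$$
A model is *tractable* if some algorithm attains $\operatorname{err}\le\varepsilon$ with probability $1-\delta$, for every distribution in the model, using samples and time polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$. Time counts arithmetic operations and evaluations of $\rho$. As usual for linear programming, it may also depend polynomially on the bit length of the data.

The model is fixed throughout. The constants $c,C>0$ and the degrees of all polynomials may depend on it, but not on $d$ or on the distribution.

### 1.3 Related Work

The statistical theory of conditional moment restrictions is classical (Chamberlain, 1987; Newey, 1990), and adversarial formulations extend it to flexible instruments (Bennett et al., 2019; Dikkala et al., 2020). Global computational guarantees have required more structure. Forneron and Zhong (2023) prove convergence of gradient and Gauss–Newton iterations under a rank condition on the sample Jacobian over the whole parameter space. Kaido and Wüthrich (2021) split instrumental quantile regression into convex subproblems joined by a fixed point.

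In learning theory, distribution-free algorithms for index models typically use monotonicity (Kalai and Sastry, 2009; Kakade et al., 2011), or norm bounds together with polynomial approximations whose degree grows with the accuracy (Shalev-Shwartz et al., 2011). Results for general links assume Gaussian or log-concave covariates (Damian et al., 2024; Diakonikolas et al., 2026). We know of no earlier theorem that derives distribution-free tractability from smoothness and identification alone.

Our main tool is multicalibration (Hébert-Johnson et al., 2018), viewed as a simulator for an unlearnable conditional law (Dwork et al., 2021). Lemma 2 below is a standard result of this kind. Multicalibration has been used to minimize convex losses (Gopalan et al., 2022) and to learn regression functions under a weak learning condition (Globus-Harris et al., 2023). Noarov and Roth (2023) connect it to elicitation. The new step here is a contraction argument in which tests of one fixed degree solve a nonlinear moment problem to any accuracy.

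## 2 Identification Implies Tractability

### 2.1 The Main Results

**Theorem 1 (Polynomial-Time Learning).** *Suppose Assumptions 1 and 2 hold with the same $\gamma$. Then the model is tractable. The guarantee $\operatorname{err}\le\varepsilon$ also holds for all distributions that are $\zeta$-close to the model with $\zeta\le c\,\varepsilon^{\gamma^2/2}$.*

For a converse, we need $\mathcal Q$ to allow the moments to be perturbed.

**Assumption 3 (Richness).** There is $c_0>0$ such that, for every $u\in U$, the set $\{m_q(u):q\in\mathcal Q\}$ contains the ball of radius $c_0$ about zero.

**Theorem 2 (No Computational Gap).** *Suppose Assumption 1 holds for every order and Assumption 3 holds. Then the following are equivalent.*

*(a) Some estimator, given $\operatorname{poly}(1/\varepsilon)$ draws from any $q\in\mathcal Q$ with $m_q(u)=0$, is within $\varepsilon$ of $u$ with probability at least $2/3$.*

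*(b) Assumption 2 holds for some $\gamma$.*

*(c) The model is tractable.*

Statement (a) concerns $k$ parameters, no covariates, and unlimited computation. Statement (c) concerns $kd$ parameters, an arbitrary nuisance, and polynomial time.

### 2.2 Comparison with Surrogate-Loss Reductions

**The logistic surrogate.** Bennett and Kallus take $Z=\psi$, a score whose conditional mean is the treatment effect. Their moment function is proportional to $|\psi|\tanh(v/2)-\psi$. For bounded scores, let $\mathcal Q$ require only that $\mathbb E_q|\psi|\ge c$. Assumptions 1 and 2 then hold with $\gamma=1$.

**Noncompliance.** Let $V\in\{1,\dots,k\}$ be the assigned action, $T$ the action taken, and $Y\in\{0,1\}$ the outcome, with $k\ge2$. The instrumental variable model $\mathbb E[Y-u^*_T(X)\mid X,V]=0$ has $U=[0,1]^k$ and $\rho=(Y-v_T)e_V$, where $e_V$ is a coordinate vector. Put $P_{wt}=q(V=w,T=t)$, and let $\mathcal Q$ require majority compliance:
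$$
P_{ww}-\sum_{t\ne w}P_{wt}\ge c\quad\text{for all }w,\qquad\text{where }0<c<1/k.
$$
Then $\|m_q(u)-m_q(v)\|_\infty=\|P(u-v)\|_\infty\ge c\|u-v\|_\infty$. So Theorem 1 applies, however compliance varies with $X$.

No twice continuously differentiable loss $\ell(v,z)$ has the true index as its unique risk minimizer throughout this model. This follows from the principle of Osband (1985). At interior $u$, the first-order conditions force $\nabla\ell(u,\cdot)=H(u)\rho(u,\cdot)$ for a continuous matrix function $H$. The Hessian $-H(u)P$ must be symmetric for every admissible $P$. These $P$ span all matrices, so $H=0$.

**Nonconvex likelihoods.** Suppose $Z$ given $X$ has density $f_{u^*(X)}$, where $u\mapsto f_u$ is an injective $C^1$ map into $L^1$ with injective derivative. The quotients $(f_u-f_v)/|u-v|$ have compact closure in $L^1$, and this closure omits zero. Hence there is a finite vector $\varphi$ of bounded functions with $|\int\varphi\,(f_u-f_v)|\ge c|u-v|$. Take $\rho$ proportional to $\varphi(z)-\int\varphi f_v$, and let $\mathcal Q$ contain all laws. Theorem 1 shows that every such regression model is tractable, whatever the shape of its likelihood.

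## 3 The Calibrate-and-Solve Learner

The learner maintains a guess $a(x)$ for $u^*(x)$, which we call the *anchor*. Each round halves its error, up to a small additive term.

### 3.1 Anchored Polynomial Moments

Approximating the moments uniformly would require a degree that grows with the target accuracy. We ask for accuracy only near the anchor.

**Lemma 1 (Anchored Approximation).** *Suppose Assumption 1 holds and fix $\eta>0$. There are $D$ and $C$ such that the following holds for all small $\nu>0$ and all $a\in U$. There is a linear map $P_a$, using at most $C$ point evaluations, that sends a function $f$ on $U$ to a polynomial of degree at most $D$ with coefficients bounded by $C\nu^{1-\gamma}\sup|f|$. It satisfies*
$$
|P_am(v)-m(v)|\le\eta\,(|v-a|^\gamma+\nu)\qquad\text{for all }m\in\mathcal M,\ v\in U .
$$

The degree $D$ does not depend on $\nu$.

### 3.2 Calibrating the Nuisance

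Let $W$ be the coefficient vector of $P_{a(X)}\rho(\cdot,Z)$. We cannot learn $\mathbb E[W\mid X]$. We can, however, find cells on which low-degree polynomials cannot distinguish it from a constant. Below, $\|\cdot\|_2$ is the $L^2$ norm under the law of $X$.

**Lemma 2 (Multicalibration).** *Fix $r$ and $D$. Suppose we can sample $(X,W)$ with $W\in[-R,R]^r$ and $R\ge1$, and can evaluate a function $a(x)$ with values in a finite set $G$. Using $\operatorname{poly}(d,|G|,R,1/\xi,\log(1/\delta))$ samples and time, one can find a partition of $\mathbb R^d$ and a cellwise constant function $\hat W$. The partition has polynomially many cells, refines the level sets of $a$, and can be evaluated in polynomial time. Writing $\bar W(x)$ for the mean of $W$ on the cell of $x$, with probability $1-\delta$:*

*(i) $\|\hat W-\bar W\|_2\le\xi$;*

*(ii) $|\mathbb E\,g(X)\cdot(W-\bar W(X))|\le\xi$ whenever $g$ is polynomial of degree at most $D$ on each cell and $\|g(X)\|_\infty\le1$ almost surely.*

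### 3.3 The Contraction

Fix $\eta=\kappa/8$ and a grid $G\subset U$ of covering radius $\nu$. Identify coefficient vectors with polynomials. Given an anchor $a:\mathbb R^d\to G$, one round has two steps.

1. **Calibrate.** Apply Lemma 2 to $W=P_{a(X)}\rho(\cdot,Z)$ on fresh data, with degree $2D$, $R=C\nu^{1-\gamma}$ and $\xi=\nu^2/R$.
2. **Solve.** On each cell $A$, with anchor $a_A$, let $a^+$ minimize $F_A(v)=|\hat W_A(v)|+\eta|v-a_A|^\gamma$ over $v\in G$.

**Lemma 3 (Contraction).** *Suppose Assumptions 1 and 2 hold and $\zeta\le\nu^\gamma$. Let $\mathcal E(a)=\||a-u^*|^\gamma\|_2$. On the event of Lemma 2,*
$$
\mathcal E(a^+)\le\tfrac12\mathcal E(a)+C\nu .
$$

The reason is that, on each cell, $\bar W_A(\Theta^*x)$ is a polynomial in $x$. It therefore gives an admissible test, although we do not know it. Calibration against this test forces the *cell-averaged* moment curve to nearly vanish at the index of a *typical individual* in the cell. By convexity, the averaged curve obeys Assumption 2. So these indices all lie near one point, which a $k$-dimensional search finds.

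The learner runs $\lceil\log_2(1/\nu)\rceil$ rounds and then regresses the last anchor on $X$.

## 4 Parametric Rates and Regret

When $\gamma=1$, a second use of Lemma 2 gives instruments for stochastic Newton steps. The polynomial cost then appears only in the burn-in.

**Theorem 3 (Parametric Rate).** *Suppose Assumptions 1 and 2 hold with $\gamma=1$, and fix $r_0>0$. Consider $\zeta$-close distributions for which $I\preceq\mathbb EXX^\top\preceq2I$, $|X|^2\le\Lambda$, and $u^*(X)$ is at distance at least $r_0$ from the boundary of $U$. There is a polynomial-time estimator such that, for $n\ge C\Lambda^C$ and $\zeta\le c/\Lambda$,*
$$
\mathbb E\|\hat\Theta-\Theta^*\|_F^2\le\frac{65\,d}{\kappa^2n}+\frac{16\,\zeta^2}{\kappa^2}.
$$
*Here $c$ and $C$ depend only on the model and $r_0$.*

To turn to decisions, give each of finitely many actions $t$ a fixed vector $w_t\in\mathbb R^k$, and let $\hat\pi(x)$ maximize $w_t\cdot[\hat\Theta x]$. Let $\mu_t(x)$ be the conditional value of action $t$, and define
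$$
\operatorname{gap}_t(x)=\max_s\,(w_s-w_t)\cdot u^*(x),\qquad \operatorname{Regret}(\pi)=\mathbb E\big[\max_s\mu_s(X)-\mu_{\pi(X)}(X)\big].
$$

**Corollary 1 (Regret).** *Suppose $\max_s\mu_s-\mu_t\le L\operatorname{gap}_t$ for all $t$ and a fixed $L$. Under the conditions of Theorem 1, $\operatorname{Regret}(\hat\pi)\le C\sqrt\varepsilon$ with probability $1-\delta$. Under the conditions of Theorem 3, if also $\mathbb P(0<\operatorname{gap}_t(X)\le y)\le Ly$ for all $t$ and $y>0$, then*
$$
\mathbb E\operatorname{Regret}(\hat\pi)\le C\Lambda\,(d/n+\zeta^2).
$$

The first hypothesis holds for the logistic surrogate with bounded scores and $w_{\pm1}=\pm1$. It also holds with $w_t=e_t$ whenever $u^*_t$ is the value of action $t$.

## 5 The Role of the Assumptions

### 5.1 Smoothness Must Match Identification

A statistical query (SQ) algorithm sees the distribution only through expectations of $[-1,1]$-valued functions, each returned within a tolerance $\tau$ (Kearns, 1998).

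**Theorem 4 (Sharpness).** *Let $\gamma\ge1$ be an integer and $\beta\in(\gamma-1,\gamma)$. There is a model with $k=1$ that satisfies Assumption 2 with order $\gamma$, has uniformly $\beta$-Hölder smooth moment curves, and can be learned from $\operatorname{poly}(d,1/\varepsilon)$ samples. Yet for every $s\ge2$, an SQ algorithm that uses $Q$ queries and attains $\operatorname{err}<16^{-s}/(4s^2)$ with probability $2/3$ in dimension $d+1$ must have*
$$
Q/\tau^2\ge\tfrac23\lfloor d/s\rfloor^{s-1}-1 .
$$

Since $s$ is arbitrary, no SQ algorithm for this model is polynomial. For each fixed $s$, the proof gives the same bound for an analytic model with $\gamma=1$. So, for SQ algorithms, the exponent of $d$ must depend on the model.

### 5.2 A Moment Restriction Is Necessary

One might instead posit a linear model for any summary of the conditional law, such as a vector of treatment contrasts on a chosen scale.

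Let $Z$ take finitely many values, and let $\mathcal O$ be a convex set of laws that is open in its affine hull. Let $\Gamma:\mathcal O\to\mathbb R^k$ be $C^2$, with surjective derivative and with image an open, possibly unbounded, box. For compact convex $\mathcal Q\subset\mathcal O$, consider
$$
\operatorname{Law}(Z\mid X)\in\mathcal Q,\qquad\Gamma(\operatorname{Law}(Z\mid X))=\Theta^*X.\tag{2}
$$

**Theorem 5 (Dichotomy).** *If every level set of $\Gamma$ is convex, then for every $\mathcal Q$, model (2) has the form (1), with an interior index and with Assumptions 1 and 2 holding for $\gamma=1$. Theorems 1 and 3 then apply. Otherwise, there are $\mathcal Q$ and $c>0$ such that, for $d=2$ and every $n$, every estimator $\hat u$ has worst-case risk $\mathbb E|\hat u(X)-\Theta^*X|^2\ge c$.*

The negative half uses the mixing device of Robins and Ritov (1997). The passage from convex level sets to moment functions is familiar in elicitation theory (Osband, 1985). What Theorem 1 adds is that nothing lies between statistical impossibility and polynomial time.

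## 6 Conclusion

For smooth, sufficiently rich conditional moment models with a bounded linear index of fixed dimension, polynomial sample complexity without covariates is equivalent to polynomial-time learning with arbitrary covariates. A convex surrogate is one way to obtain such a model, but tractability does not depend on it.

Our learner is a theoretical one, and its exponents can be large. We also attain the parametric rate without claiming the semiparametric efficiency constant. Finding the best exponent for a given model remains open.

## Appendix A: Omitted Proofs

We use three standard facts.

**(F1)** By Arzelà–Ascoli, $\mathcal M$ is compact. It is also convex, so it is closed under averaging. Assumption 2 extends to all of $\mathcal M$ by continuity.

**(F2)** The tensor-product Bernstein polynomials of $f\in C^\gamma(U)$ converge to $f$ in $C^\gamma(U)$. By the uniform boundedness principle, the convergence is uniform over the compact set $\mathcal M$.

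**(F3)** Clipping an $N$-dimensional vector space of functions to a bounded interval gives a class of pseudo-dimension at most $N$. Consider a bounded loss that is uniformly Hölder continuous in the values of a fixed number of such functions. With $\operatorname{poly}(N,1/\theta,\log(1/\delta))$ samples, all its empirical means are within $\theta$ of their expectations with probability $1-\delta$. This follows from the covering bounds of Haussler (1992).

### Proof of Lemma 1

Let $\eta'>0$ be chosen below. By (F2), fix a Bernstein operator $B$ such that, for every $m\in\mathcal M$, all derivatives of $g=m-Bm$ of order $\gamma$ are bounded by $\eta'$.

Choose signs $\sigma_j$ pointing from $a$ toward the farther face of $U$ in each coordinate. For small $\nu$, the points
$$
a+\nu(\sigma_1\alpha_1,\dots,\sigma_k\alpha_k),\qquad \alpha\in\mathbb Z_{\ge0}^k,\quad\textstyle\sum_j\alpha_j\le\gamma-1,
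$$
lie in $U$. They are unisolvent for polynomials of total degree at most $\gamma-1$. Let $I_a$ denote interpolation at these points, and define
$$
P_af=Bf+I_a(f-Bf).
$$
The Lagrange basis consists of fixed polynomials of degree at most $\gamma-1$ in $(v-a)/\nu$. This gives the degree and coefficient bounds.

Let $g_0$ be the Taylor polynomial of $g$ at $a$ of degree $\gamma-1$. Since $I_ag_0=g_0$,
$$
m-P_am=(g-g_0)-I_a(g-g_0).
$$
Taylor's theorem gives $|(g-g_0)(v)|\le C'\eta'|v-a|^\gamma$. Applying this at the nodes gives
$$
|I_a(g-g_0)(v)|\le C'\eta'\nu^\gamma(1+|v-a|/\nu)^{\gamma-1}\le C''\eta'\nu .
$$
The constants $C',C''$ depend only on $k,p,\gamma,U$. Take $\eta'=\eta/\max(C',C'')$. ∎

### Proof of Lemma 2

By rescaling $W$ and $\xi$, assume $R=1$ and $\xi\le1$. Let $\theta=c\xi^2$ for a small constant $c$. Start from the predictor $f=0$ and repeat the following steps, each on fresh samples.

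1. Partition $\mathbb R^d$ by the value of $a(x)$ and by the value of $f(x)$ rounded to a grid of mesh $\theta$. Let $\hat W$ be the sample mean of $W$ on each cell, or zero on an empty cell.
2. Over cellwise polynomials $g$ of degree at most $D$, maximize the sample mean of $g(X)\cdot(W-\hat W(X))$, subject to $\|g(X_i)\|_\infty\le1$ at all sample points. This is a linear program.
3. If the maximum is at most $\xi/2$, stop. Otherwise, let $\tilde g$ be the maximizer clipped to $[-1,1]^r$. Replace $f$ by $\hat W+\frac{\xi}{2r}\tilde g$, also clipped to $[-1,1]^r$.

There are at most $K=|G|(C/\theta)^r$ cells. With polynomially many samples, $\|\hat W-\bar W\|_2\le\theta$ with high probability: apply Chernoff and Hoeffding bounds on cells of mass at least $\theta^2/(8rK)$, and note that the other cells contribute at most $\theta^2/2$ to the squared norm. By (F3), the sample means in step 2 are also within $\theta$ of their expectations, uniformly over clipped cellwise polynomials.

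On these events, consider $\Phi(f)=\mathbb E|W-f(X)|^2\in[0,4r]$. Cell means minimize $\Phi$ among cellwise constant functions, so $\Phi(\hat W)\le\Phi(f)+C\theta$. Clipping cannot increase $\Phi$. Hence an update gives
$$
\Phi(f_{\rm new})\le\Phi(f)+C\theta-\frac\xi r\Big(\frac\xi2-\theta\Big)+\frac{\xi^2}{4r}\le\Phi(f)-\frac{\xi^2}{8r}.
$$
The procedure therefore stops within $O(\xi^{-2})$ iterations. We cap it at that number and take a union bound over them.

At termination, (i) holds. Any $g$ as in (ii) is almost surely feasible in step 2 and almost surely equals its clipping. So
$$
\mathbb E\,g\cdot(W-\bar W)\le\xi/2+\theta+\sqrt r\,\theta\le\xi,
$$
and likewise for $-g$. The cell of a new point is found by replaying the iterations, with one evaluation of $a$. ∎

### Proof of Lemma 3

Write $m_x(v)=\mathbb E[\rho(v,Z)\mid X=x]$, so that $\mathbb E[W\mid X]=P_{a(X)}m_X$. Since $m^\circ_X(u^*)=0$, Lemma 1 gives
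$$
\big|\mathbb E[W(u^*)\mid X]\big|\le\eta|a-u^*|^\gamma+\eta\nu+CR\,b(X).
$$
As $R\zeta\le C\nu$, the $L^2$ norm of the left side is at most $\eta\,\mathcal E(a)+C\nu$.

*The averaged curve nearly vanishes at $u^*$.* On a cell $A$, define for each monomial $v^\alpha$ of degree at most $D$
$$
g_\alpha(x)=(\Theta^*x)^\alpha\,\bar W_A(\Theta^*x).
$$
This is a polynomial in $x$ of degree at most $2D$. It is almost surely bounded by $CR$, because $\Theta^*X\in U$. Moreover,
$$
g\cdot W=\bar W(u^*)\cdot W(u^*),\qquad g\cdot\bar W=|\bar W(u^*)|^2 .
$$
Let $y=\|\bar W(u^*)\|_2$. Lemma 2(ii) and Cauchy–Schwarz give $y^2\le y(\eta\,\mathcal E(a)+C\nu)+CR\xi$. Since $R\xi=\nu^2$,
$$
y\le\eta\,\mathcal E(a)+C\nu.\tag{3}
$$

*Identification within a cell.* Let $m_A=\mathbb E[m_X^\circ\mid X\in A]$, which lies in $\mathcal M$ by (F1). Put
$$
e_A=\nu+\sup_U|\hat W_A-\bar W_A|+R\,\mathbb E[b(X)\mid X\in A].
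$$
As a function of $X$, this has $L^2$ norm at most $C\nu$, by Lemma 2(i) and Jensen's inequality.

The anchor is constant on $A$, so linearity gives $\sup_U|\hat W_A-P_{a_A}m_A|\le Ce_A$. By Lemma 1,
$$
|m_A(v)|\le F_A(v)+Ce_A\qquad\text{for all }v\in U .
$$
Lemma 1 also shows that the polynomial $P_{a_A}m_A$ is bounded by $C$ on $U$. Its degree is bounded, so it is $C$-Lipschitz. Comparing any $u\in U$ with its nearest grid point therefore gives $F_A(a^+)\le F_A(u)+Ce_A$.

Now apply Assumption 2 to $m_A$. For almost every $x\in A$,
$$
\begin{aligned}
\kappa|a^+-u^*(x)|^\gamma&\le|m_A(a^+)|+|m_A(u^*(x))|\\
&\le2F_A(u^*(x))+Ce_A\\
&\le2|\bar W_A(u^*(x))|+2\eta|a_A-u^*(x)|^\gamma+Ce_A .
\end{aligned}
$$
Taking $L^2$ norms and using (3) gives $\kappa\,\mathcal E(a^+)\le4\eta\,\mathcal E(a)+C\nu$. The claim follows from $\eta=\kappa/8$. ∎

### Proof of Theorem 1

Start from a constant anchor and run $\lceil\log_2(1/\nu)\rceil$ rounds, dividing a failure probability of $\delta/2$ among them. Lemma 3 gives $\mathcal E(a)\le C\nu$. By Jensen's inequality, $\|a-u^*\|_2^2\le(C\nu)^{2/\gamma}$. Taking $\nu=c\,\varepsilon^{\gamma/2}$ makes this at most $\varepsilon/3$. The hypothesis on $\zeta$ ensures $\zeta\le\nu^\gamma$.

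On a fresh sample, let $\hat\Theta$ be a least squares fit of $a(X_i)$ on $X_i$. The fit is an orthogonal projection that fixes $(u^*(X_i))_i$. Hence
$$
\sum_i|[\hat\Theta X_i]-u^*(X_i)|^2\le\sum_i|a(X_i)-u^*(X_i)|^2 .
$$
Apply Hoeffding's inequality on the right and (F3) on the left, each with accuracy $\varepsilon/3$. This gives $\operatorname{err}(\hat\Theta)\le\varepsilon$, with total failure probability at most $\delta$.

The degree $D$ and the dimension of $W$ are constants of the model, while $|G|$, $R$ and $1/\xi$ are polynomial in $1/\varepsilon$. Each round adds a polynomial amount to the cost of evaluating the anchor. So the total cost is polynomial. ∎

### Proof of Theorem 2

Theorem 1 shows that (b) implies (c). Taking $X\equiv1$ shows that (c) implies (a).

Assume (a), and fix $q\in\mathcal Q$ and $u\ne v$. Let $y=|m_q(u)|$. If $y=0$, put $q_u=q$. Otherwise, use Assumption 3 to choose $q'\in\mathcal Q$ with $m_{q'}(u)=-c_0m_q(u)/y$, and put
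$$
q_u=\frac{c_0q+yq'}{c_0+y}.
$$
Then $q_u\in\mathcal Q$, its moment vanishes at $u$, and $\operatorname{TV}(q,q_u)\le y/c_0$. Define $q_v$ in the same way.

With $\varepsilon=|u-v|/3$, the estimator in (a) distinguishes $q_u$ from $q_v$ with error probabilities at most $1/3$. It uses $n\le C|u-v|^{-\gamma}$ draws for some fixed integer $\gamma\ge1$. Therefore
$$
\frac13\le n\operatorname{TV}(q_u,q_v)\le\frac n{c_0}\big(|m_q(u)|+|m_q(v)|\big),
$$
which is (b). ∎

### Proof of Theorem 3

Note that $\Lambda\ge d$. Let $\omega$ be a common modulus of continuity for the Jacobians of curves in $\mathcal M$, and let $C_1$ bound their operator norms. We choose small constants $h,\eta>0$ below, with $2h+\sqrt h\le r_0$.

*Initialization.* For any $\Theta$, put $\Delta=\Theta-\Theta^*$. We have $|[\Theta X]-u^*|\ge\min(|\Delta X|,r_0)$ and $|\Delta X|^2\le\Lambda\|\Delta\|_F^2$. Together with $\mathbb E|\Delta X|^2\ge\|\Delta\|_F^2$, these give
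$$
\operatorname{err}(\Theta)\ge\min(\|\Delta\|_F^2,\ r_0^2/\Lambda).
$$
So Theorem 1 with $\varepsilon=h^2/\Lambda$ returns $\Theta_1$ such that the Frobenius ball $\mathcal B$ of radius $h/\sqrt\Lambda$ about $\Theta_1$ contains $\Theta^*$. For $\Theta\in\mathcal B$ we have $|\Delta X|\le2h$, and in particular $\Theta X\in U$.

*Instruments.* Let $a(x)$ be $\Theta_1x$ rounded to a grid in $U$ of covering radius $h$, so that $|a-u^*|\le2h$. By (F2), take a Bernstein operator $B$ that approximates all Jacobians in $\mathcal M$ within $\eta$. Apply Lemma 2, with degree two, to the bounded $p\times k$ matrix
$$
W=\nabla(B\rho(\cdot,Z))(a(X)).
$$

On a cell $A$, the curve $m_A=\mathbb E[m_X^\circ\mid X\in A]$ satisfies $|m_A(a_A)|\le2C_1h$. For a unit vector $w$, apply Assumption 2 at $a_A$ and $a_A+\sqrt h\,w$ to get
$$
|\nabla m_A(a_A)w|\ge\kappa-4C_1\sqrt h-\omega(\sqrt h)\ge7\kappa/8
$$
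for small $h$. Also,
$$
\|\bar W_A-\nabla m_A(a_A)\|\le\eta+C\,\mathbb E[b\mid X\in A].
$$
Take $\eta\le\kappa/8$. By Markov's inequality, the least singular value of $\hat W(X)$ is then at least $\kappa/2$, except with probability $C(\xi+\zeta)^2$. Let $H(x)$ be the pseudoinverse of $\hat W(x)$ where this bound holds, and zero elsewhere. Then $\|H\|\le2/\kappa$.

For $\|\Delta\|_F=1$, the test $g=H^\top\Delta x(\Delta x)^\top$ is cellwise quadratic and bounded by $2\Lambda/\kappa$. Both parts of Lemma 2, and the identity $H\hat W=I$ off the exceptional set, give
$$
\mathbb E[\Delta X\cdot HW\Delta X]\ge1-C\Lambda(\xi+\zeta).\tag{4}
$$

Let $J(x)=\nabla m^\circ_x(u^*(x))$. For $\Theta\in\mathcal B$ and $\Delta=\Theta-\Theta^*$,
$$
\|\mathbb E[W\mid X]-J\|\le\eta+\omega(2h)+Cb,\qquad |m_X(\Theta X)-J\Delta X|\le\omega(2h)|\Delta X|+b .
$$
Choose $h$ and $\eta$ so that $4(\eta+2\omega(2h))/\kappa\le1/8$. Then take $\xi=c/\Lambda$ and $\zeta\le c/\Lambda$ with $c$ small. Combining these bounds with (4), the matrix $S(\Theta)=H(X)\rho([\Theta X],Z)X^\top$ satisfies
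$$
\langle\Delta,\mathbb ES(\Theta)\rangle\ge\frac34\|\Delta\|_F^2-\frac{2\sqrt2\,\zeta}\kappa\|\Delta\|_F\ge\frac12\|\Delta\|_F^2-\frac{8\zeta^2}{\kappa^2}.
$$
Moreover, $\mathbb E\|S(\Theta)\|_F^2\le8d/\kappa^2$.

*Iteration.* On $N=\lceil n/2\rceil$ fresh observations, let $\Theta_{i+1}$ be the projection onto $\mathcal B$ of $\Theta_i-\frac2{i+1}S_i(\Theta_i)$. Condition on the success of the previous steps, and put $E_i=\mathbb E\|\Theta_i-\Theta^*\|_F^2$. Expanding the square gives
$$
i(i+1)E_{i+1}\le(i-1)iE_i+\frac{32\,i\,\zeta^2+32\,d}{\kappa^2}.
$$
Summing over $i$ yields $E_{N+1}\le(16\zeta^2+64d/n)/\kappa^2$.

Finally, project onto the ball of radius $\max_{u\in U}|u|$ about zero, which contains $\Theta^*$. The error is then always bounded. Run the first two steps with failure probability $c/n$, which adds at most $1/(\kappa^2n)$ to the risk. They use $\operatorname{poly}(\Lambda,\log n)\le\lfloor n/2\rfloor$ observations when $n\ge C\Lambda^C$. ∎

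### Proof of Corollary 1

By the definition of $\hat\pi$,
$$
\operatorname{gap}_{\hat\pi(x)}(x)\le C\,|[\hat\Theta x]-u^*(x)|.
$$
Cauchy–Schwarz gives the first claim. In the setting of Theorem 3, the right side is at most $y=C\sqrt\Lambda\|\hat\Theta-\Theta^*\|_F$. The regret is then at most $Ly\sum_t\mathbb P(0<\operatorname{gap}_t\le y)\le Cy^2$. Take expectations. ∎

### Proof of Theorem 4

*The model.* Fix $\lambda\in(\beta,\gamma)$. Choose a smooth nondecreasing $F$ on $[1,4]$ that equals $t^\lambda$ near the endpoints, is constant on $[2,3]$, and has $F'>0$ outside $(7/4,13/4)$. Choose a smooth $\chi$ that equals one on $[3/2,7/2]$ and vanishes near the endpoints. With $\phi=\pi s(t-2)$, put
$$
\Psi_s(t)=(\cos\phi,\ \sin\phi,\ t\cos\phi,\ t\sin\phi).
$$
Define $M:[0,1]\to\mathbb R^5$ by $M(0)=0$ and
$$
M(4^{-s}t)=c_1\,4^{-s\lambda}\big(F(t),\ \chi(t)\Psi_s(t)\big),\qquad s\ge1,\ t\in[1,4],
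$$
where $c_1$ makes $|M|\le1/2$. The pieces join smoothly. For $j\le\gamma$ and $u\in[4^{-s},4^{1-s}]$,
$$
|M^{(j)}(u)|\le Cs^j4^{s(j-\lambda)}\le Cu^{\beta-j}.
$$
Integrating the bound for $j=\gamma$ shows that $M$ is $\beta$-Hölder smooth on $U=[0,1]$.

Let $Z=(I,Y)\in\{1,\dots,5\}\times\{\pm1\}$, let $\mathcal Q$ contain all laws, and let $\rho=(5Ye_I-M(v))/6$.

*Identification.* Let $u<v$. Write $v=4^{-s}t$ with $t\in[1,4]$, and $u=4^{-s}t'$. We claim that
$$
|M(v)-M(u)|\ge c\,4^{-s\lambda}(t-t').
$$
If $t,t'\in[3/2,7/2]$, this holds because $t=\Psi_{s,1}\Psi_{s,3}+\Psi_{s,2}\Psi_{s,4}$ is a Lipschitz function of $\Psi_s(t)$, uniformly in $s$. Otherwise, $[t',t]$ meets $[7/8,7/4]\cup[13/4,4]$ in length at least $\min(t-t',1/8)$. On that set the nondecreasing first coordinate of $M$ has $t$-derivative at least $c\,4^{-s\lambda}$. Since $t-t'\le4$, the claim follows.

As $\lambda<\gamma$, we obtain $|M(v)-M(u)|\ge c|v-u|^\gamma$, and hence Assumption 2. Least squares regression of $5Ye_I$ on $M([\Theta X])$, together with (F3), now gives polynomial sample complexity.

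*Hardness.* We use the orthogonality argument of Blum et al. (1994). Let $X=(1,x)$ with $x$ uniform on $\{0,1\}^d$. For $S\subset\{1,\dots,d\}$ of size $s$, put
$$
t_S=2+\frac1s\sum_{i\in S}x_i,\qquad u_S=4^{-s}t_S,\qquad\sigma_S=(-1)^{\sum_{i\in S}x_i}.
$$
Under $\mathbb P_S$, let $I$ be uniform and independent of $X$, and let $Y$ have conditional mean $M_I(u_S)$. This distribution belongs to the model, and
$$
M(u_S)=c_1\,4^{-s\lambda}\big(F(2),\ \sigma_S,\ 0,\ t_S\sigma_S,\ 0\big).
$$
Define $\mathbb P_0$ by setting the last four coordinates to zero. The function $d\mathbb P_S/d\mathbb P_0-1$ has norm at most one in $L^2(\mathbb P_0)$. Its Fourier expansion in $x$ involves only $S$ and the sets $S\setminus\{i\}$. So these functions are orthogonal whenever $|S\cap S'|\le s-2$.

Take $s$ disjoint groups of $N=\lfloor d/s\rfloor$ coordinates. Consider the sets that pick one coordinate from each group, with positions summing to zero modulo $N$. There are $N^{s-1}$ of them, and any two differ in at least two groups. By Bessel's inequality, each query has $|\mathbb E_S-\mathbb E_0|>\tau$ for at most $\tau^{-2}$ of these sets.

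Let the oracle answer with $\mathbb E_0$ whenever that is allowed. For fixed internal randomness, the algorithm then gives the same output on all but $Q/\tau^2$ sets. Since $\|u_S-u_{S'}\|_2^2\ge16^{-s}/s^2$, that output meets the error target for at most one set. Averaging gives $\frac23N^{s-1}\le Q/\tau^2+1$.

For fixed $s$, these instances also belong to the model restricted to $U=4^{-s}[2,3]$. There $M$ is analytic and Assumption 2 holds with $\gamma=1$. ∎

### Proof of Theorem 5

*Convex level sets.* Each level set $\Gamma^{-1}(v)$ is a convex submanifold of codimension $k$ in $\mathcal O$. Its affine hull $\mathcal F_v$ therefore has the same dimension, and the level set is open in $\mathcal F_v$. It is also closed in the connected set $\mathcal F_v\cap\mathcal O$, so the two coincide.

Let $\Pi_v$ be the orthogonal projection onto the directions of $\mathcal O$ normal to $\mathcal F_v$. Choose any $q_v\in\Gamma^{-1}(v)$ and, writing $\delta_z$ for the point mass at $z$, set
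$$
\rho(v,z)=\tfrac12\Pi_v(\delta_z-q_v).
$$
This does not depend on the choice of $q_v$. The implicit function theorem gives local $C^2$ choices of $q_v$, and $\Pi_v$ is the projection onto the row space of $\nabla\Gamma(q_v)$. So $\rho$ is $C^1$ in $v$. For $q\in\mathcal O$, we have $m_q(v)=0$ exactly when $\Gamma(q)=v$.

Take a compact box $U\subset\Gamma(\mathcal O)$ whose interior contains $\Gamma(\mathcal Q)$. Assumption 1 holds with $\gamma=1$. Differentiating $m_q(\Gamma(q))=0$ in $q$ gives
$$
\nabla m_q(u)\nabla\Gamma(q)=-\tfrac12\Pi_u,\qquad u=\Gamma(q),
$$
so $\nabla m_q(u)$ has rank $k$.

If Assumption 2 failed for $\gamma=1$, there would be $q_j\in\mathcal Q$ and $u_j\ne v_j$ with
$$
|m_{q_j}(u_j)|+|m_{q_j}(v_j)|=o(|u_j-v_j|).
$$
Pass to a subsequence with $q_j\to q$. Both $u_j$ and $v_j$ must tend to the unique zero $u=\Gamma(q)$. Any limit $w$ of $(u_j-v_j)/|u_j-v_j|$ then satisfies $\nabla m_q(u)w=0$, a contradiction.

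*A nonconvex level set.* There are $q_0,q_1$ with $\Gamma(q_0)=\Gamma(q_1)=u$, and a mixture $\bar q=(1-\lambda)q_0+\lambda q_1$ with $\Gamma(\bar q)=u'\ne u$. Let $\mathcal Q$ be the segment between $q_0$ and $q_1$. Let $X=(1,X_2)$, with $X_2$ uniform on $N\ge2n^2$ points.

In one scenario, every point has conditional law $\bar q$, so the index is identically $u'$. In the other, each point is independently assigned $q_1$ with probability $\lambda$ and $q_0$ otherwise. For every such assignment, the index is identically $u$.

Averaged over assignments, the two sample laws agree unless a covariate value repeats. Their total variation distance is therefore at most $n^2/N\le1/2$. Every function $\hat u$ satisfies
$$
\|\hat u-u\|_2^2+\|\hat u-u'\|_2^2\ge|u-u'|^2/2 .
$$
Hence the worst-case risk is at least $|u-u'|^2/8$. ∎
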